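\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Ker}{\mathrm{Ker}\,}
\newcommand{\Img}{\mathrm{Im}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Least-Squares Proof of Sufficient Conditions for LPV Control Design Under Uncertain Initial Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main synthesis theorem of Sinha and Farhood. The theorem concerns discrete-time linear parameter-varying (LPV) plants in linear fractional form, with bounded measured parameters, an exactly measured state, and an initial state in a product of ellipsoids. It states that certain linear matrix inequalities suffice for the existence of a static, nonstationary LPV controller with a prescribed robust performance level. First, the controller is defined by minimizing a positive definite quadratic form. Then, one identity writes the closed-loop dissipation as a sum of two terms, one for each of the two main synthesis inequalities. No elimination lemma, auxiliary system, or operator-theoretic result is needed, and the controller is recovered by solving linear equations. The same argument proves the authors' output feedback theorem. Finally, their integral quadratic constraint theorem, for stable nominal systems, causal perturbations, and positive-negative multipliers, is proved without spectral factorization.
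\end{abstract}

\noindent\textbf{Keywords:} LPV control $\cdot$ uncertain initial conditions $\cdot$ least squares $\cdot$ dissipation inequalities $\cdot$ integral quadratic constraints

\section{Introduction}\label{sec_intro}

Linear parameter-varying (LPV) models make it possible to design controllers for nonlinear systems by convex optimization. When the model is a linear fractional transformation (LFT) on its parameters, a scheduled controller can be sought through linear matrix inequalities (LMIs) \cite{packard,ag}. This approach extends to nonstationary LPV (NSLPV) systems, whose matrices also depend on time \cite{fd1}, and related conditions handle uncertain initial states \cite{fd2,f21}. Sinha and Farhood \cite{sf} apply it to learned, lifted models whose initial state lies in a product of two ellipsoids. Their main synthesis result \cite[Theorem~1]{sf} gives LMIs that are sufficient for a static state-feedback NSLPV controller to exist.

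The proof in \cite{sf} is a chain of reductions. The state-feedback result is deduced from an output feedback theorem. For that theorem, the initial state is turned into extra input channels of an auxiliary system, a scaling result of Pirie and Dullerud \cite{pd} is adapted, and the remaining steps are taken from \cite{f21}. The controller is then found by solving a further LMI at each time step.

The most direct earlier route to conditions of this type that we know of is that of Packard \cite{packard} and Apkarian and Gahinet \cite{ag}. One completes the LMI solutions to closed-loop scaling matrices, writes a bounded real inequality that is affine in the controller, and identifies its two projections with the given LMIs. One then invokes a solvability result: the elimination lemma \cite{ga,is} (see \cite{hs} for a constructive proof of a general version), or the closely related theorem of Parrott \cite{parrott,dkw}. Explicit controller formulas \cite{is,gahinet} and linearizing changes of variables \cite{sgc,mos} are also available for $H_\infty$ synthesis.

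In this work, the completion, the projections, and the solvability result are replaced by one least-squares problem. The first main LMI says that a certain quadratic form is positive definite. The controller minimizes this form over the quantities it cannot measure. Its estimation error then splits off by orthogonality, and the second main LMI says that the error also dissipates. This is Lemma~\ref{lem_ls}, and it is proved in full by expanding squares.

Several ingredients are borrowed. As an existence statement, Lemma~\ref{lem_ls} is a weighted, strict form of Parrott's theorem. What we offer is its proof, which we have not found elsewhere, and a formulation that takes the synthesis LMIs as they stand. Quadratic forms made of a plant term and a plant--controller mismatch term are standard in LMI synthesis; see, e.g., \cite{mos}. Acting on a worst-case estimate is the certainty equivalence idea of dynamic games \cite{bb}. The final summation is the usual dissipation argument, which \cite{sf} uses for analysis.

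The paper \cite{sf} also has an analysis theorem based on integral quadratic constraints (IQCs) \cite{mr}. Its proof imports robust stability from \cite{fry}, where a factorization theory for time-varying multipliers is developed. We give a direct proof of this theorem too. Here the idea, a minimax argument over the future parts of the signals, is due to Megretski \cite{megretski} and Seiler \cite{seiler}; see also \cite{hls}. Our argument is closest to that of Carrasco and Seiler \cite{cs}, with the Lax--Milgram theorem taking the place of their $J$-spectral factorization.

In summary, the contribution is an elementary proof of the main synthesis theorem of \cite{sf}, with the same LMIs, controller structure, and controller dimensions, together with direct proofs of the other two theorems of that paper. Our theorems are numbered as in \cite{sf}. Section~\ref{sec_prelim} fixes the notation and the problem, and Section~\ref{sec_design} proves the main theorem. Section~\ref{sec_iqc}, which is independent of Section~\ref{sec_design}, treats IQC analysis. Sections~\ref{sec_example}--\ref{sec_concl} contain an example, the limitations, and the conclusion. Output feedback is covered in the appendix.

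\section{Preliminaries}\label{sec_prelim}

\subsection{Notation}

All vectors and matrices are real, and $(x,y)$ denotes a stacked column vector. We write $|x|$ for the Euclidean norm, $|x|_X^2=x^TXx$ for $X\succ0$, and $\|\cdot\|$ for the norm of a Hilbert space, usually $\ell_2$. The symmetric $n\times n$ matrices form the set $\mathbb S^n$, and $B^\dagger$ is the pseudoinverse of $B$. Matrices with no rows or columns are allowed. A sequence $Z$ is $(h,q)$-eventually periodic if $Z(k+q)=Z(k)$ for all $k\ge h$.

\subsection{Plant and Controller}

The plant has state $z_k\in\mathbb R^N$, disturbance $d_k$, control $u_k$, and performance output $e_k$:
\begin{equation}\label{eq_plant}
\begin{bmatrix}z_{k+1}\\ \varphi_k\\ e_k\end{bmatrix}
=H\begin{bmatrix}z_k\\ \vartheta_k\\ d_k\end{bmatrix}+Bu_k,\qquad
\vartheta_k=\Delta(k)\varphi_k,\qquad
\Delta(k)=\diag\big(\delta^{[1]}_kI_{m_1},\dots,\delta^{[p]}_kI_{m_p}\big).
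\end{equation}
The parameters are measured, and $\bm\delta$ is the set of their trajectories with $|\delta^{[i]}_k|\le1$. In the notation of \cite{sf},
\[
H=\begin{bmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{bmatrix}
=\left[\begin{array}{c|cc}A_{ss}&A_{sp}&B_{1s}\\\hline A_{ps}&A_{pp}&B_{1p}\\C_{1s}&C_{1p}&D_{11}\end{array}\right],
\qquad B=\begin{bmatrix}B_{2s}\\B_{2p}\\D_{12}\end{bmatrix}.
\]
No rank or sparsity assumption is placed on these matrices. The initial state lies in
\[
\mathbb I=\{\Gamma\xi \mid \xi=(\xi_1,\dots,\xi_a),\ \xi_j\in\mathbb R^{s_j},\ |\xi_j|\le1\}.
\]
The lifted models of \cite[Theorem~1]{sf} have $a=2$ and $\Gamma=\diag(P^{-1/2},Q^{-1/2})$, where $P,Q\succ0$ define the two ellipsoids.

A static state-feedback NSLPV controller has the form
\begin{equation}\label{eq_con}
\begin{bmatrix}\varphi^c_k\\u_k\end{bmatrix}=K(k)\begin{bmatrix}\vartheta^c_k\\z_k\end{bmatrix},\qquad
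\vartheta^c_k=\Delta_c(k)\varphi^c_k,\qquad
\Delta_c(k)=\diag\big(\delta^{[1]}_kI_{m^c_1(k)},\dots,\delta^{[p]}_kI_{m^c_p(k)}\big).
\end{equation}
The closed loop is \emph{well-posed} if the current state and $d_k$ determine $(\vartheta_k,\vartheta^c_k)$ uniquely, for all $k$ and $\delta\in\bm\delta$. It is \emph{robustly stable} if, in addition, the state decays exponentially when $d=0$, and the map from $(z_0,d)$ to the loop signals in $\ell_2$ is bounded, both uniformly in $\delta\in\bm\delta$. The design goal is robust stability together with
\begin{equation}\label{eq_perf}
\sup\{\|e\| \mid \|d\|\le1,\ \delta\in\bm\delta,\ z_0\in\mathbb I\}<\gamma .
\end{equation}
Given positive scalars $f_{11},\dots,f_{1a},f_2$, we write throughout
\[
F_1=\diag(f_{11}I_{s_1},\dots,f_{1a}I_{s_a}),\qquad f=f_{11}+\dots+f_{1a}+f_2 .
\]

\section{Robust Control Design}\label{sec_design}

\subsection{Controller Synthesis Results}

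The lemma below describes a single time step. The plant maps $x$ to $v=Hx+Bu$. The controller sees $Cx$ and a signal $\mu$ of its own, and it returns $u$ and a signal $\nu$.

\begin{lemma}\label{lem_ls}
Let $H,B,C,E,E_+$ and $X,Y\succ0$ be matrices of compatible sizes such that
\begin{enumerate}[(i)]
\item $|H^T\lambda|^2_{X^{-1}}<|\lambda|^2_{Y^{-1}}$ for all nonzero $\lambda\in\Ker B^T$;
\item $|Hw|_Y^2+|E_+Hw|^2<|w|_X^2+|Ew|^2$ for all nonzero $w\in\Ker C$.
\end{enumerate}
Then there is a matrix $K$ such that, with $(\nu,u)=K(\mu,Cx)$ and $v=Hx+Bu$,
\begin{equation}\label{eq_step}
|v|_Y^2+|E_+v-\nu|^2<|x|_X^2+|Ex-\mu|^2\qquad\text{for all }(x,\mu)\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
For $\lambda\in\Ker B^T$ and arbitrary $\hat x,\mu$, define
\begin{align*}
W(\lambda,\hat x,\mu)&=|\lambda|^2_{Y^{-1}}-2\lambda^TH\hat x+|\hat x|_X^2+|E\hat x-\mu|^2\\
&=\big(|\lambda|^2_{Y^{-1}}-|H^T\lambda|^2_{X^{-1}}\big)+|\hat x-X^{-1}H^T\lambda|_X^2+|E\hat x-\mu|^2 .
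\end{align*}
By (i), this quadratic form is positive definite. Given $\mu$ and $Cx$, let $(\lambda,\hat x)$ minimize $W$ subject to $\lambda\in\Ker B^T$ and $C\hat x=Cx$. This is a least-norm problem on an affine subspace, so the minimizer is unique and linear in $(\mu,Cx)$. The optimality conditions in $\lambda$ and $\hat x$ are
\begin{gather}
Y^{-1}\lambda-H\hat x\in(\Ker B^T)^\perp=\Img B,\label{eq_opt1}\\
w^TX\hat x+(Ew)^T(E\hat x-\mu)=\lambda^THw\qquad\text{for all }w\in\Ker C.\label{eq_opt2}
\end{gather}
Define $K$ by
\begin{equation}\label{eq_K}
u=B^\dagger(Y^{-1}\lambda-H\hat x),\qquad \nu=E_+Y^{-1}\lambda ,
\end{equation}
extending it linearly in any way if $C$ is not onto.

Put $w=x-\hat x\in\Ker C$. By \eqref{eq_opt1}, $Bu=Y^{-1}\lambda-H\hat x$, so $v=Y^{-1}\lambda+Hw$ and $E_+v-\nu=E_+Hw$. Expanding the squares, and using \eqref{eq_opt2} in the first line, gives
\begin{align*}
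|x|_X^2+|Ex-\mu|^2&=|\hat x|_X^2+|E\hat x-\mu|^2+2\lambda^THw+|w|_X^2+|Ew|^2,\\
|v|_Y^2+|E_+v-\nu|^2&=|\lambda|^2_{Y^{-1}}+2\lambda^THw+|Hw|_Y^2+|E_+Hw|^2 .
\end{align*}
Condition \eqref{eq_opt1} also gives $\lambda^TH\hat x=|\lambda|^2_{Y^{-1}}$. Hence the first line minus the second equals
\begin{equation}\label{eq_identity}
W(\lambda,\hat x,\mu)+\big(|w|_X^2+|Ew|^2-|Hw|_Y^2-|E_+Hw|^2\big).
\end{equation}
The two terms are nonnegative by (i) and (ii), respectively. They both vanish only if $\hat x$, $\mu$, and $w$ are zero, and then $(x,\mu)=0$.
\end{proof}

\begin{thm}[{\cite[Theorem~1]{sf}}]\label{thm_sf}
Let the state of the plant \eqref{eq_plant} be measured exactly, let $\bar h\ge0$, and let the columns of $N_R$ be an orthonormal basis of $\Ker B^T$. Suppose that positive definite matrices $R_0(k)\in\mathbb S^N$ and $R_i(k),S_i(k)\in\mathbb S^{m_i}$, and positive scalars $b,f_{11},\dots,f_{1a},f_2,g,t$, satisfy
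\begin{gather}
b+f<2\gamma,\qquad \begin{bmatrix}F_1&\Gamma^T\\\Gamma&R_0(0)\end{bmatrix}\succ0,\label{eq_L1}\\
N_R^T\Big\{H\,\diag\big(R_0(k),\bar R(k),gI\big)H^T-\diag\big(R_0(k+1),\bar R(k),bI\big)\Big\}N_R\prec0,\label{eq_L2}\\
\begin{bmatrix}\diag\big(\bar S(k),f_2I\big)-H_{22}^T\,\diag\big(\bar S(k),tI\big)H_{22}&H_{12}^T\\H_{12}&R_0(k+1)\end{bmatrix}\succ0,\label{eq_L3}\\
\begin{bmatrix}R_i(k)&I\\I&S_i(k)\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}g&1\\1&f_2\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}t&1\\1&b\end{bmatrix}\succeq0\label{eq_L4}
\end{gather}
for $i=1,\dots,p$ and $k=0,\dots,\bar h$. Here $R_0(\bar h+1)=R_0(\bar h)$, $\bar R=\diag(R_1,\dots,R_p)$, and $\bar S=\diag(S_1,\dots,S_p)$. Then some $(\bar h,1)$-eventually periodic controller \eqref{eq_con}, with
\[
m^c_i(k)=\mathrm{rank}\big(R_i(k)-S_i(k)^{-1}\big)\le m_i,
\]
makes the closed loop robustly stable and achieves \eqref{eq_perf}.
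\end{thm}

\begin{proof}
\emph{The controller.} Fix $k\le\bar h$. By \eqref{eq_L4}, $g\ge1/f_2$, $t\ge1/b$, and
\[
S_i(k)=R_i(k)^{-1}+E_i(k)^TE_i(k)
\]
for some $E_i(k)$ of full row rank. This matrix has $m_i^c(k)$ rows, because $R_i(S_i-R_i^{-1})=(R_i-S_i^{-1})S_i$. Let $\bar E=\diag(E_1,\dots,E_p)$. For $x=(z,\vartheta,d)$ and $v=(z_+,\varphi,e)$, set
\begin{equation}\label{eq_data}
\begin{gathered}
X=\diag\big(R_0(k)^{-1},\bar R(k)^{-1},f_2I\big),\qquad Y=\diag\big(R_0(k+1)^{-1},\bar R(k)^{-1},b^{-1}I\big),\\
Cx=z,\qquad Ex=\bar E(k)\vartheta,\qquad E_+v=\bar E(k)\varphi .
\end{gathered}
\end{equation}
Condition (i) of Lemma~\ref{lem_ls} follows from \eqref{eq_L2} and $g\ge1/f_2$. Condition (ii) reads
\[
H_{12}^TR_0(k+1)^{-1}H_{12}+H_{22}^T\,\diag\big(\bar S(k),b^{-1}I\big)H_{22}\prec\diag\big(\bar S(k),f_2I\big),
\]
and it follows from the Schur complement of \eqref{eq_L3} and $t\ge1/b$. Let $K(k)$ be the matrix given by the lemma, with $\mu=\vartheta^c$ and $\nu=\varphi^c$. For $k>\bar h$, keep all matrices at their values for $k=\bar h$.

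\emph{Dissipation.} Partition the scheduling signals conformably with $\Delta$ and $\Delta_c$, and define
\[
V_k=|z_k|^2_{R_0(k)^{-1}},\qquad
\sigma_k(\varphi,\varphi^c)=\sum_{i=1}^p\Big(|\varphi^{[i]}|^2_{R_i(k)^{-1}}+|E_i(k)\varphi^{[i]}-\varphi^{c[i]}|^2\Big).
\]
Only finitely many strict inequalities \eqref{eq_step} occur, so there is a single $\epsilon>0$ with
\[
V_{k+1}+\sigma_k(\varphi_k,\varphi_k^c)+b^{-1}|e_k|^2+\epsilon|(z_k,\vartheta_k,\vartheta^c_k)|^2
\le V_k+\sigma_k(\vartheta_k,\vartheta_k^c)+f_2|d_k|^2 .
\]
In closed loop, the $i$th summand of $\sigma_k(\vartheta_k,\vartheta_k^c)$ is $(\delta^{[i]}_k)^2\le1$ times that of $\sigma_k(\varphi_k,\varphi_k^c)$. Thus every solution of the loop equations at time $k$ satisfies
\begin{equation}\label{eq_diss}
V_{k+1}+b^{-1}|e_k|^2+\epsilon|(z_k,\vartheta_k,\vartheta^c_k)|^2\le V_k+f_2|d_k|^2 .
\end{equation}

\emph{Stability and performance.} Given $z_k$ and $d_k$, the loop equations form a square linear system in $(\vartheta_k,\vartheta_k^c)$. When $z_k=0$ and $d_k=0$, \eqref{eq_diss} allows only the zero solution, so the loop is well-posed. When $d=0$, \eqref{eq_diss} gives $V_{k+1}\le\rho V_k$ with $\rho<1$ independent of $k$ and $\delta$, since $R_0$ takes finitely many values. For $d\in\ell_2$, summing \eqref{eq_diss} gives
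\[
b^{-1}\|e\|^2+\epsilon\|(z,\vartheta,\vartheta^c)\|^2\le V_0+f_2\|d\|^2 .
\]
The other loop signals are bounded linear functions of $(z,\vartheta,\vartheta^c,d)$, so the loop is robustly stable. Finally, \eqref{eq_L1} gives $\Gamma^TR_0(0)^{-1}\Gamma\prec F_1$, so $V_0\le\sum_jf_{1j}$ for $z_0\in\mathbb I$. If also $\|d\|\le1$, then
\[
\|e\|\le\sqrt{bf}\le\tfrac12(b+f)<\gamma .\qedhere
\]
\end{proof}

\subsection{Controller Construction}

The proof also yields the gains. Split $H=[\,H_1\ \ H_2\,]$ after its first $N$ columns, and write $\lambda=N_R\zeta$ and $\hat x=(z_k,\hat w)$, where $\hat w=(\hat\vartheta,\hat d)$. Conditions \eqref{eq_opt1}--\eqref{eq_opt2} become the positive definite linear system
\begin{equation}\label{eq_normal}
\begin{bmatrix}N_R^TY^{-1}N_R&-N_R^TH_2\\-H_2^TN_R&\diag(\bar S(k),f_2I)\end{bmatrix}
\begin{bmatrix}\zeta\\\hat w\end{bmatrix}
=\begin{bmatrix}N_R^TH_1z_k\\ \big(\bar E(k)^T\vartheta^c_k,\,0\big)\end{bmatrix}.
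\end{equation}
Substituting its solution into \eqref{eq_K} gives $K(k)$, and no further LMI has to be solved.

The controller can also be evaluated separately from the plant. Its equations do not involve $\vartheta_k$, so the nonsingular loop system above is block triangular. Its diagonal blocks are therefore nonsingular, and \eqref{eq_con} alone determines $u_k$ from $z_k$ and $\delta_k$.

\section{IQC Analysis}\label{sec_iqc}

Let $M$ be a linear state-space system with state $x^M$, inputs $(\vartheta,d)$, and outputs $(\varphi,e)$. It is placed in feedback with $\vartheta=\Delta_M(\varphi)$, where $\Delta_M\in\bm\Delta_M$. Each $\Delta_M$ is a causal, possibly nonlinear, map on sequences that sends $\ell_2$ into $\ell_2$. Well-posedness here means that the loop has a unique solution for every $\Delta_M$, $x_0^M$, and $d$.

Let $r=\Psi(\varphi,\vartheta)$ and $l=\Theta d$ be the outputs of linear state-space filters whose states $x^\Psi$ and $x^\Theta$ start at zero, and put $x^L=(x^M,x^\Psi,x^\Theta)$. Let $J(k)$ and $U(k)$ be symmetric matrices. All of $M,\Psi,\Theta,J,U$ are eventually periodic. Taking the largest horizon $h$ and the least common period $q$ makes them all $(h,q)$-eventually periodic. As in \cite{sf}, the systems $M$, $\Psi$, and $\Theta$ are asymptotically stable, and hence exponentially stable.

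\subsection{Analysis Result}

We need the following standard minimax fact.

\begin{lemma}\label{lem_mm}
On a product of real Hilbert spaces, let $F(\alpha,\beta)$ be the sum of a continuous affine function and
\[
\ip{\alpha}{T_{11}\alpha}+2\ip{\alpha}{T_{12}\beta}-\ip{\beta}{T_{22}\beta},
\]
where the operators are bounded, $T_{11}\succeq\eta I$ with $\eta>0$, and $T_{22}\succeq0$. If for every $\beta$ there is an $\alpha$ with $F(\alpha,\beta)\le c$, then some $\alpha_*$ satisfies $F(\alpha_*,\beta)\le c$ for all $\beta$.
\end{lemma}

\begin{proof}
Let $F_n=F-\|\beta\|^2/n$. The stationarity equations of $F_n$ have the operator
\[
\begin{bmatrix}T_{11}&T_{12}\\-T_{12}^*&T_{22}+I/n\end{bmatrix},
\]
which is coercive, and hence invertible by the Lax--Milgram theorem. Since $F_n$ is convex in $\alpha$ and concave in $\beta$, its stationary point $(\alpha_n,\beta_n)$ satisfies
\[
F_n(\alpha_n,\beta)\le F_n(\alpha_n,\beta_n)=\min_\alpha F_n(\alpha,\beta_n)\le c\qquad\text{for all }\beta .
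\]
Taking $\beta=0$ shows that $(\alpha_n)$ is bounded. Let $\alpha_*$ be the weak limit of a subsequence. Each $F(\cdot,\beta)$ is convex and continuous, hence weakly lower semicontinuous, so $F(\alpha_*,\beta)\le c$.
\end{proof}

\begin{thm}[{\cite[Theorem~2]{sf}}]\label{thm_iqc}
Let $M,\Psi,\Theta$ be stable and the perturbations causal, as described above, and let $\mathbb D\subseteq\ell_2$. Assume the following.
\begin{enumerate}[(a)]
\item The loop $(M,\bm\Delta_M)$ is well-posed.
\item The multiplier $\Pi=\Psi^*J\Psi$ has $\Pi_{11}\succeq0$ and $\Pi_{22}\preceq0$, and $\ip{(\alpha,\beta)}{\Pi(\alpha,\beta)}\ge0$ whenever $\alpha\in\ell_2$, $\Delta_M\in\bm\Delta_M$, and $\beta=\Delta_M(\alpha)$.
\item $\sum_{k\ge0}l_k^TU(k)l_k\ge0$ for all $d\in\mathbb D$.
\item There are positive scalars $t,g,f_{11},\dots,f_{1a},f_2$ and symmetric matrices $\bar X(0),\dots,\bar X(h+q)$, with $\bar X(h+q)=\bar X(h)$, such that $t+f<2\gamma$, $gt\ge1$, and $\Gamma^T\bar X_{11}(0)\Gamma\prec F_1$, where $\bar X_{11}$ is the block belonging to $x^M$. Moreover, for $0\le k<h+q$,
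\begin{equation}\label{eq_iqc}
(x^L_{k+1})^T\bar X(k+1)x^L_{k+1}-(x_k^L)^T\bar X(k)x_k^L+r_k^TJ(k)r_k+l_k^TU(k)l_k+g|e_k|^2-f_2|d_k|^2
\end{equation}
is a negative definite quadratic form in $(x_k^L,\vartheta_k,d_k)$.
\end{enumerate}
Then the closed-loop signals lie in $\ell_2$ for all $x_0^M$, $d\in\mathbb D$, and $\Delta_M\in\bm\Delta_M$, and
\[
\sup\{\|e\|\mid x_0^M\in\mathbb I,\ d\in\mathbb D,\ \|d\|\le1,\ \Delta_M\in\bm\Delta_M\}<\gamma .
\]
\end{thm}

Condition (d) consists of the analysis LMIs of \cite{sf}, with the largest one written as a quadratic form.

\begin{proof}
Extend $\bar X$ periodically. By strictness, there is an $\eta>0$ such that \eqref{eq_iqc} remains nonpositive for all $k$ after $\eta|\varphi_k|^2+\eta|\vartheta_k|^2$ is added. Fix $x_0^M$, $d\in\mathbb D$, and $\Delta_M$, and put
\[
F(\alpha,\beta)=\ip{(\alpha,\beta)}{\Pi(\alpha,\beta)}+\eta\|\alpha\|^2,\qquad
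c=(x_0^M)^T\bar X_{11}(0)x_0^M+f_2\|d\|^2 .
\]
For $\beta\in\ell_2$, let $\varphi[\beta]$ and $e[\beta]$ be the open-loop outputs of $M$ for the input $(\beta,d)$ and the initial state $x_0^M$. By stability, all open-loop signals lie in $\ell_2$ and $x_k^L\to0$. Summing over $k$ and using (c) gives
\begin{equation}\label{eq_open}
F(\varphi[\beta],\beta)\le c-g\|e[\beta]\|^2-\eta\|\beta\|^2 .
\end{equation}

Now let $(\varphi,\vartheta,e)$ be the closed-loop solution, and fix a time $\tau$. Let $\mathcal A$ and $\mathcal B$ be the closed affine subspaces of $\ell_2$ whose elements agree up to time $\tau$ with $\varphi$ and $\vartheta$, respectively. For $\beta\in\mathcal B$, causality of $M$ and \eqref{eq_open} give $\varphi[\beta]\in\mathcal A$ and
\[
F(\varphi[\beta],\beta)\le c_\tau:=c-\sum_{k=0}^{\tau}\big(g|e_k|^2+\eta|\vartheta_k|^2\big).
\]
By the sign conditions in (b), Lemma~\ref{lem_mm} applies to $F$ on $\mathcal A\times\mathcal B$ after a translation. It gives $\alpha_*\in\mathcal A$ with $F(\alpha_*,\beta)\le c_\tau$ for all $\beta\in\mathcal B$. Causality of $\Delta_M$ gives $\Delta_M(\alpha_*)\in\mathcal B$, so by (b),
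\[
0\le F\big(\alpha_*,\Delta_M(\alpha_*)\big)\le c_\tau .
\]
Letting $\tau\to\infty$ yields $g\|e\|^2+\eta\|\vartheta\|^2\le c$. Thus $\vartheta\in\ell_2$, and the remaining signals lie in $\ell_2$ by stability of $M$. If $x_0^M\in\mathbb I$ and $\|d\|\le1$, then $c\le f$, and $\|e\|\le\sqrt{tf}\le\frac12(t+f)<\gamma$.
\end{proof}

\section{Illustrative Example}\label{sec_example}

Consider an integrator with a scheduled input gain,
\[
z_{k+1}=z_k+(1+\delta_k/2)u_k+d_k,\qquad e_k=z_k,\qquad |z_0|\le1 .
\]
With $\varphi_k=u_k$, it has the form \eqref{eq_plant}, where
\[
H=\begin{bmatrix}1&1/2&1\\0&0&0\\1&0&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\\0\end{bmatrix}.
\]
Take $\bar h=0$, $R_0=1$, $R_1=2$, $S_1=3/2$, $b=1/t=3$, and $f_2=1/g=2$. Then \eqref{eq_L4} holds and $E_1=1$. For $\lambda=(\lambda_1,-\lambda_1,\lambda_2)\in\Ker B^T$, conditions \eqref{eq_L2} and \eqref{eq_L3} ask that $(\lambda_1-\lambda_2)^2+\lambda_2^2$ and $\vartheta^2+(\vartheta/2-d)^2$ be positive definite, which they are. For any $\gamma>3$, condition \eqref{eq_L1} holds with $f_{11}$ slightly above $1$.

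The optimality conditions are
\[
3\lambda_1=z+\hat\vartheta/2+\hat d,\qquad 3\lambda_2=z,\qquad 3\hat\vartheta=\lambda_1+2\vartheta^c,\qquad 2\hat d=\lambda_1 .
\]
Hence $\lambda_1=(3z+\vartheta^c)/7$, and \eqref{eq_K} gives $u=\varphi^c=-2\lambda_1$. Closing the loop $\vartheta^c=\delta\varphi^c$ yields
\[
u_k=-\frac{6}{7+2\delta_k}\,z_k,\qquad z_{k+1}=\frac{1-\delta_k}{7+2\delta_k}\,z_k+d_k .
\]
The closed-loop coefficient lies in $[0,2/5]$ for all $|\delta_k|\le1$.

\section{Limitations}\label{sec_limits}

The conditions are those of \cite{sf}, so their conservatism is unchanged, and only sufficiency is asserted. As in that paper, the guarantees hold for the LPV model with parameters inside their bounds. They do not account for the error between a learned model and the underlying nonlinear system. We have not studied the conditioning of \eqref{eq_normal} when the LMIs are close to infeasible.

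Nominal stability in Theorem~\ref{thm_iqc} is a standing assumption of \cite{sf}, mentioned there after the theorem, and it cannot be dropped. For $x_{k+1}=2x_k$ and $e_k=x_k$, with no perturbation or filters, the choice $\bar X=-g$ makes \eqref{eq_iqc} negative definite, although $e\notin\ell_2$ when $x_0\neq0$.

\section{Conclusion}\label{sec_concl}

The synthesis theorem of Sinha and Farhood follows from one least-squares problem per time step. In \eqref{eq_identity}, one LMI accounts for the controller's estimate and the other for its estimation error. Well-posedness, stability, and performance under uncertain initial conditions then all follow from the dissipation inequality \eqref{eq_diss}. The same construction covers output feedback, and the companion IQC theorem follows from a minimax argument over future signals.

\appendix
\section{Dynamic Output Feedback Synthesis}

Let the plant \eqref{eq_plant} have $(h,q)$-eventually periodic matrices $H(k)$, $B(k)$, and $C(k)$, where the measurement is now $y_k=C(k)(z_k,\vartheta_k,d_k)$. In the notation of \cite{sf}, $C=[\,C_{2s}\ \ C_{2p}\ \ D_{21}\,]$. The controller has the form
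\begin{equation}\label{eq_dyn}
(z^c_{k+1},\varphi^c_k,u_k)=K(k)\,(z^c_k,\vartheta^c_k,y_k),\qquad \vartheta^c_k=\Delta_c(k)\varphi^c_k,\qquad z_0^c=0 .
\end{equation}
Let the columns of $N_R(k)$ and $N_S(k)$ be orthonormal bases of $\Ker B(k)^T$ and $\Ker C(k)$.

\begin{thm}[{\cite[Theorem~3]{sf}}]\label{thm_of}
Let $\bar h\ge h$. Suppose that positive definite matrices $R_i(k),S_i(k)$ and positive scalars $b,f_{11},\dots,f_{1a},f_2,g,t$ satisfy the following for $i=0,\dots,p$ and $0\le k<\bar h+q$: inequality \eqref{eq_L2} with $H(k)$ and $N_R(k)$, the coupling conditions \eqref{eq_L4}, and
\begin{gather}
b+f<2\gamma,\qquad\Gamma^TS_0(0)\Gamma\prec F_1,\label{eq_O1}\\
N_S(k)^T\Big\{H(k)^T\diag\big(S_0(k+1),\bar S(k),tI\big)H(k)-\diag\big(S_0(k),\bar S(k),f_2I\big)\Big\}N_S(k)\prec0.\label{eq_O2}
\end{gather}
Here $R_0(\bar h+q)=R_0(\bar h)$ and $S_0(\bar h+q)=S_0(\bar h)$. Then some $(\bar h,q)$-eventually periodic controller \eqref{eq_dyn} makes the closed loop robustly stable and achieves \eqref{eq_perf}. Its state has dimension $\mathrm{rank}(R_0(k)-S_0(k)^{-1})$, and $m_i^c(k)$ is as in Theorem~\ref{thm_sf}.
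\end{thm}

\begin{proof}
Factor $S_i(k)=R_i(k)^{-1}+E_i(k)^TE_i(k)$ as before, now also for $i=0$, and extend all matrices $(\bar h,q)$-eventually periodically. Keep $X$ and $Y$ from \eqref{eq_data}, take $C=C(k)$, and set
\[
Ex=\big(E_0(k)z,\ \bar E(k)\vartheta\big),\qquad E_+v=\big(E_0(k+1)z_+,\ \bar E(k)\varphi\big).
\]
Condition (i) of Lemma~\ref{lem_ls} holds as before. Condition (ii) follows from \eqref{eq_O2}, because
\[
X+E^TE=\diag\big(S_0(k),\bar S(k),f_2I\big),\qquad Y+E_+^TE_+\preceq\diag\big(S_0(k+1),\bar S(k),tI\big).
\]
The lemma, with $\mu=(z_k^c,\vartheta_k^c)$ and $\nu=(z^c_{k+1},\varphi_k^c)$, gives an $(\bar h,q)$-eventually periodic sequence $K(k)$. The terms $\sigma_k$ are unchanged. Hence \eqref{eq_diss} holds with $(z_k,z_k^c)$ in place of $z_k$ and with
\[
V_k=|z_k|^2_{R_0(k)^{-1}}+|E_0(k)z_k-z_k^c|^2 ,
\]
which is positive definite in $(z_k,z_k^c)$. Since $z_0^c=0$, \eqref{eq_O1} gives $V_0=|z_0|^2_{S_0(0)}\le\sum_jf_{1j}$ for $z_0\in\mathbb I$. The last step of the proof of Theorem~\ref{thm_sf} now gives well-posedness, robust stability, and \eqref{eq_perf}.
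\end{proof}

\end{document}
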